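# What Comes After the Logarithm? The Regret of Finite-Armed Linear Bandits up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore and Szepesvári showed that the optimal regret in a Gaussian linear bandit with finitely many arms is $c(\theta)\log n+o(\log n)$. For every action set and almost every parameter, we determine it up to an additive constant, among policies with a uniform gap-dependent guarantee. The second term has order $\log\log n$. Its coefficient involves a new geometric quantity: the dimension of the set of parameters that share the same most confusing alternative. The coefficient can be negative, but it can also grow linearly with the ambient dimension. The strategy attaining the bound pays only a constant for having to learn the optimal allocation, and it remains first-order optimal whenever the optimal arm is unique.

## 1 INTRODUCTION

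A linear bandit is specified by a known set $\mathcal A$ of $k$ arms in the unit ball of $\mathbb R^d$ and an unknown vector $\theta\in\mathbb R^d$. We assume that $d\ge2$ and that the arms span $\mathbb R^d$. Playing $A_t\in\mathcal A$ in round $t$ returns $Y_t=\langle A_t,\theta\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians. The regret of a policy is
$$R_\theta(n)=\mathbb E_\theta\Big[\sum_{t=1}^n\max_{x\in\mathcal A}\langle x-A_t,\theta\rangle\Big].$$

Lattimore and Szepesvári (2017) proved that, when the optimal arm is unique, the best regret of a consistent policy is $(c(\theta)+o(1))\log n$. The constant is the value of an allocation problem of the kind introduced by Graves and Lai (1997). Many other algorithms are now known to attain it (Combes et al., 2017; Hao et al., 2020; Degenne et al., 2020; Tirinzoni et al., 2020; Kirschner et al., 2021; Wagenmaker and Foster, 2023; Ren et al., 2024). To our knowledge, the remainders in these analyses are all of order at least $\log^{1/2}n$, and none is matched by a lower bound in its dependence on $n$.

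We show that, for almost every $\theta$, the optimal regret is
$$B_q(\theta,n)+O(1),\qquad\text{where}\quad B_q(\theta,n)=c(\theta)\log n+\big(\kappa(\theta)-q\,c(\theta)\big)\log\log n. \tag{1}$$
The optimum is over policies whose regret is $O(\log^p(n)/\Delta_{\min})$ uniformly on bounded sets of parameters, for a given $p\ge1$. The number $q$ is $p+2$ when the horizon is known and $p+1$ when it is not. Some uniformity is needed for the question to have an answer. Our upper bound holds for every $p$, so among merely consistent policies the second coefficient is unbounded below.

The linear structure enters through $\kappa(\theta)$. A policy that is nearly optimal at $\theta$ gathers barely enough evidence to reject a few alternative parameters. In a linear bandit, a whole manifold of parameters may share one of these alternatives. If that alternative is the truth, then every distinguishable point of the manifold gives the policy another chance to be wrong. We prove that a manifold of dimension $\nu$ calls for exactly $\frac\nu2\log\log n$ additional units of evidence. It follows that $\kappa/c$ lies between $1/2$ and $(d-1)/2$, and both extremes occur on open sets of parameters.

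The upper bound holds at every $\theta$ outside a semialgebraic set of lower dimension. On that set our strategy is still first-order optimal if the optimal arm is unique, so its guarantee contains that of Lattimore and Szepesvári. The lower bound concerns the limit superior in $n$ and allows a null set of exceptions that depends on the policy.

## 2 NOTATION

We write $\|v\|_G^2=v^\top Gv$, and $G^\dagger$ for the pseudo-inverse. The gap of arm $x$ is $\Delta_x(\theta)=\max_y\langle y-x,\theta\rangle$, and $\Delta_{\min}(\theta)$ is the smallest positive gap. The argument is omitted when clear. After $t$ rounds, $T_x(t)$ is the number of plays of $x$, and
$$G_t=\sum_{s\le t}A_sA_s^\top,\qquad S_t=\sum_{s\le t}A_s\eta_s.$$
When $G_t$ is invertible, the least squares estimate is $\hat\theta_t=\theta+G_t^{-1}S_t$.

A policy may depend on the horizon, and is *anytime* if it does not. It is *$p$-uniform* if for every bounded set of parameters there is a $C$ such that
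$$R_\theta(n)\le C\log^p(n)/\Delta_{\min}(\theta)$$
for all $n\ge2$ and all $\theta$ in the set that have a suboptimal arm. UCB is $1$-uniform. Abbasi-Yadkori et al. (2011) and Kirschner et al. (2021) prove bounds of this form with $p=2$.

Suppose $\theta$ has a unique optimal arm $a$. An *allocation* is a non-negative vector $\alpha$ indexed by $\mathcal A\setminus\{a\}$. For any real vector with this index set we put
$$H(\alpha)=\sum_y\alpha_yyy^\top,\qquad |\alpha|_\theta=\Big(\sum_y\alpha_y^2\Delta_y^2\Big)^{1/2}.$$
The orthogonal projection onto $a^\perp$ is $P$, which is the identity if $a=0$. We also use the matrix $D_\ell=\ell I+\ell^2aa^\top$.

The letter $C$ denotes a positive constant that may change between occurrences. It may always depend on $\mathcal A$, $p$ and $q$, and never depends on the horizon or on the integers $\ell$ and $L$ used below.

## 3 LOWER BOUND

We first recall the leading constant. Let $\theta$ have a unique optimal arm $a$, and call $x\in\mathcal A$ a *rival* if $x\notin\operatorname{span}(a)$. For a rival $x$ and an allocation $\alpha$, let
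$$I_x(\alpha)=\min\Big\{\tfrac12\|v\|^2_{H(\alpha)}:\ \langle a,v\rangle=0,\ \langle x,v\rangle=\Delta_x\Big\}.$$
An allocation is *feasible* if $I_x(\alpha)\ge1$ for all rivals, and $c(\theta)$ is the minimum of $\langle\alpha,\Delta\rangle$ over feasible allocations. The feasible set is closed and convex and contains $\alpha_y=2/\Delta_y^2$. So the minimum exists and $c(\theta)\le2k/\Delta_{\min}$.

Feasibility implies $H(\alpha)+aa^\top\succ0$. Indeed, a non-zero vector in the kernel would have non-zero inner product with some rival $x$, giving $I_x(\alpha)=0$. With $\Sigma=(PH(\alpha)P)^\dagger$, the value of $I_x$ and its unique minimiser are therefore
$$I_x(\alpha)=\frac{\Delta_x^2}{2\|x\|_\Sigma^2},\qquad v_x=\frac{\Delta_x\,\Sigma x}{\|x\|_\Sigma^2}. \tag{2}$$
Since $(H(\alpha)+taa^\top)^{-1}$ decreases to $\Sigma$ as $t\to\infty$, our $c(\theta)$ is the constant $c(\mathcal A,\theta)$ of Lattimore and Szepesvári.

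Let $\alpha(\theta)$ be the optimal allocation with the smallest $|\alpha|_\theta$, and compute $\Sigma$ and $v_x$ from it. A rival is *tight* if $I_x(\alpha(\theta))=1$. Define
$$\phi_x(\theta)=\theta+v_x,\qquad \nu_x(\theta)=d-\operatorname{rank}\phi_x'(\theta),$$
where $\phi_x'$ is the Jacobian. Thus $\phi_x(\theta)$ is the most confusing parameter at which $x$ ties with $a$. Where the rank is locally constant, $\nu_x$ is the dimension of the fibres of $\phi_x$.

Let $\Lambda(\theta)$ be the set of Lagrange multipliers. These are the vectors $\lambda\ge0$, supported on the tight rivals, such that for every $y\ne a$,
$$\frac12\sum_x\lambda_x\langle y,v_x\rangle^2\le\Delta_y,\qquad\text{with equality if }\alpha_y(\theta)>0. \tag{3}$$
The new constant in (1) is
$$\kappa(\theta)=\max_{\lambda\in\Lambda(\theta)}\ \frac12\sum_x\lambda_x\nu_x(\theta).$$
The following lemma, proved in Appendix B, shows that these definitions make sense almost everywhere. It does not require the optimal allocation or the multipliers to be unique.

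**Lemma 1.** *There is an open set $\Theta\subset\mathbb R^d$, whose complement is semialgebraic of dimension less than $d$, on which the following hold.*

*(a) The arms have distinct means, and $\alpha$ and all $\phi_x$ are twice continuously differentiable. The support of $\alpha$, the set of tight rivals, the numbers $\nu_x$, and the signs of $\langle y-z,\phi_x\rangle$ for $y,z\in\mathcal A$ are locally constant.*

*(b) The set $\Lambda$ is non-empty, its elements satisfy $\sum_x\lambda_x=c$, and $c/2\le\kappa\le(d-1)c/2$.*

*(c) There is a twice continuously differentiable map $\gamma$ such that $\langle\gamma,\Delta\rangle=\kappa$, $\;v_x^\top H(\gamma)v_x\ge\nu_x$ for every tight $x$, and $\gamma_y\ge0$ whenever $\alpha_y=0$.*

**Theorem 2.** *Let $p\ge1$ and consider a $p$-uniform policy. Set $q=p+2$, or $q=p+1$ if the policy is anytime. Then for almost every $\theta$,*
$$\limsup_{n\to\infty}\big(R_\theta(n)-B_q(\theta,n)\big)>-\infty.$$
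*More precisely, every point of $\Theta$ has a neighbourhood $U$ and a constant $C$ such that, for all large integers $L$,*
$$\frac1L\sum_{i=L+1}^{2L}\int_U\exp\Big(\frac{B_q(\theta,2^i)-R_\theta(2^i)}{C}\Big)\,d\theta\le C. \tag{4}$$

By (4), a policy can beat $B_q$ by an amount $s$ only on a fraction of parameters and dyadic horizons that is exponentially small in $s$.

**Example 3.** For the standard basis, $\phi_x$ replaces the mean of $x$ by that of $a$ and changes nothing else. Hence $\nu_x=1$ and $\kappa=c/2$. For $p=1$, the anytime coefficient of $\log\log n$ is $-3c/2$. The number $-3/2$ also appears in the conditions that Lai (1987) places on his confidence levels.

**Example 4.** Section 8 gives $2(d-1)^2+1$ arms for which $\kappa=(d-1)c/2$ on an open set. For $p=1$, the anytime coefficient is then $(d-5)c/2$.

The closest lower bound is due to Garivier et al. (2019), who treat unstructured bandits. They assume a uniform gap-dependent guarantee, use alternatives whose gap shrinks with the horizon, and obtain a second term of $-O(\log\log n)$. We borrow both devices. Upper bounds with a second term of this order are known for unstructured bounded rewards (Honda and Takemura, 2015; Garivier et al., 2022). A charge of half a logarithm per unknown dimension, valid outside a null set, is familiar from universal coding (Rissanen, 1984). Pollak (1978) proves a related result for one-parameter sequential tests. In our problem the relevant dimension is determined by the way the optimal design varies with the parameter.

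## 4 PROOF OF THEOREM 2

We need the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) and the Donsker–Varadhan inequality.

**Lemma 5.** *Let $\mathbb P_\theta$ and $\mathbb P_\psi$ be the laws of $n$ rounds of the same policy under two parameters. For every $\mathbb P_\theta$-integrable $f$ that is bounded above,*
$$\frac12\sum_y\mathbb E_\theta[T_y(n)]\langle y,\psi-\theta\rangle^2=\operatorname{KL}(\mathbb P_\theta,\mathbb P_\psi)\ge\mathbb E_\theta[f]-\log\mathbb E_\psi[e^f].$$

*Proof of Theorem 2.* Fix $\theta_0\in\Theta$ with optimal arm $a$. Let $U\subset\Theta$ be a closed ball around it, which we shrink finitely many times. Constants may depend on $U$ and on the policy, but not on $\theta\in U$. Throughout, $L$ is large and $n\in\mathcal N=\{2^{L+1},\dots,2^{2L}\}$, so that $\log\log n=\log L+O(1)$.

**Step 1: the policy locates $\theta$ to within $L^{-1/2}$.** Let $m=\lceil\beta L\rceil$ for a small $\beta>0$. Let $E_n$ be the event that $T_a(n)\ge3n/4$ and the arms played at least $m$ times span $\mathbb R^d$. We claim that there is an estimator $\tilde\theta_n$ with
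$$\mathbb P_\theta(E_n^c)\le C/L,\qquad \mathbb E_\theta\big[\mathbf 1_{E_n}\|\tilde\theta_n-\theta\|^2\big]\le C/L. \tag{5}$$

Uniformity and Markov's inequality give $\mathbb P_\theta(T_a(n)<3n/4)\le CL^p/n$. Next, let $\mathcal S\ni a$ be a set of arms that does not span $\mathbb R^d$. Let $F$ be the event that $T_a(n)\ge3n/4$ and all arms outside $\mathcal S$ are played fewer than $m$ times.

Choose $u\perp\mathcal S$ such that at $\theta_0+u$ the means are distinct and $a$ is suboptimal. A large multiple of any non-zero vector orthogonal to $\mathcal S$, with a suitable sign, will do. Shrink $U$ so that the same holds on $U+u$. Then $\mathbb P_{\theta+u}(F)\le CL^p/n$. The likelihood ratio is
$$\frac{d\mathbb P_\theta}{d\mathbb P_{\theta+u}}=\exp\Big(-\langle u,S_n\rangle-\tfrac12\|u\|_{G_n}^2\Big)\exp\big(\|u\|^2_{G_n}\big).$$
The first factor has mean one under $\mathbb P_\theta$, and on $F$ the second is at most $e^{km\|u\|^2}$. By Cauchy–Schwarz,
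$$\mathbb P_\theta(F)^2\le\mathbb P_{\theta+u}(F)\,\mathbb E_\theta\Big[\mathbf 1_F\frac{d\mathbb P_\theta}{d\mathbb P_{\theta+u}}\Big]\le CL^p2^{-L}e^{km\|u\|^2}.$$
For small enough $\beta$ this decays exponentially in $L$. A union bound over $\mathcal S$ gives the first part of (5).

On $E_n$, select a basis among the arms played at least $m$ times by some fixed rule. Define $\tilde\theta_n$ by requiring, for each $y$ in the basis, that $\langle y,\tilde\theta_n\rangle$ be the average of the first $m$ rewards of $y$. We may generate each arm's rewards from its own infinite i.i.d. sequence. Let $\bar\eta_y$ be the average of the first $m$ noise variables in the sequence of arm $y$. On $E_n$ we have $\|\tilde\theta_n-\theta\|^2\le C\sum_{y\in\mathcal A}\bar\eta_y^2$, and the right-hand side has mean $Ck/m$. This proves (5).

**Step 2: alternatives.** For each rival $x$, fix $w_x\perp a$ with $\langle x,w_x\rangle=1$, and let
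$$\psi_x(\theta)=\phi_x(\theta)+w_x/L.$$
At $\psi=\psi_x(\theta)$ the gap of $a$ is at least $1/L$. By Lemma 1(a), each $\langle y-z,\phi_x(\theta)\rangle$ either vanishes on $U$ or is bounded away from zero there. Hence $\Delta_{\min}(\psi)\ge1/(CL)$, and so $R_\psi(n)\le CL^{p+1}$ for $n\in\mathcal N$. We deduce that
$$\frac1L\sum_{n\in\mathcal N}n\,\mathbb P_\psi(E_n)\le CL^q. \tag{6}$$
For $q=p+2$ this follows from $\frac{3n}{4L}\mathbb P_\psi(E_n)\le R_\psi(n)$. For an anytime policy, note that on $E_n$ the arm $a$ is played at least $n/4$ times during the rounds $(n/2,n]$. These intervals are disjoint, so $\sum_n\frac n{4L}\mathbb P_\psi(E_n)\le R_\psi(2^{2L})$. This is (6) with $q=p+1$.

**Step 3: a localised test.** Apply Lemma 5 with
$$f=\mathbf 1_{E_n}\Big(\log n+\big(\tfrac{\nu_x}2-q\big)\log L-L\|\tilde\theta_n-\theta\|^2\Big).$$
By (5),
$$\operatorname{KL}(\mathbb P_\theta,\mathbb P_{\psi_x(\theta)})\ge\log n+\big(\tfrac{\nu_x}2-q\big)\log L-C-\log W_{x,n}(\theta), \tag{7}$$
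where
$$W_{x,n}(\theta)=1+nL^{-q}\,\mathbb E_{\psi_x(\theta)}\Big[\mathbf 1_{E_n}L^{\nu_x/2}e^{-L\|\tilde\theta_n-\theta\|^2}\Big].$$

**Step 4: integration along the fibres.** The constant rank theorem gives a bi-Lipschitz chart $\theta=\Psi(z,\zeta)$, defined on a closed box in $\mathbb R^{d-\nu_x}\times\mathbb R^{\nu_x}$, in which $\phi_x$ depends only on $z$. Shrink $U$ so that it lies in the image.

Fix $z$ and any point $b\in\mathbb R^d$, and let $\zeta_0$ minimise $\|b-\Psi(z,\zeta)\|$. Then
$$\|b-\Psi(z,\zeta)\|\ge\tfrac12\|\Psi(z,\zeta)-\Psi(z,\zeta_0)\|\ge\|\zeta-\zeta_0\|/C.$$
Therefore $\int L^{\nu_x/2}e^{-L\|b-\Psi(z,\zeta)\|^2}d\zeta\le C$, whatever the value of $b$. The measure $\mathbb P_{\psi_x}$ does not depend on $\zeta$, so we may integrate over $\zeta$ inside the expectation. This gives
$$\int_UW_{x,n}(\theta)\,d\theta\le C+CnL^{-q}\int\mathbb P_{\psi_x(z)}(E_n)\,dz,$$
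where the last integral is over those $z$ whose fibre meets $U$. By (6),
$$\frac1L\sum_{n\in\mathcal N}\int_UW_{x,n}(\theta)\,d\theta\le C. \tag{8}$$

**Step 5: from evidence to regret.** Let $\lambda\in\Lambda(\theta)$ attain $\kappa(\theta)$. The vector $\psi_x(\theta)-\theta=v_x+w_x/L$ is orthogonal to $a$. So Lemma 5 and (3) give
$$\sum_x\lambda_x\operatorname{KL}(\mathbb P_\theta,\mathbb P_{\psi_x(\theta)})\le\sum_{y\ne a}\mathbb E_\theta[T_y(n)]\Big(\Delta_y+\frac CL\Big)\le\Big(1+\frac CL\Big)R_\theta(n).$$
Substitute (7), and use $\sum_x\lambda_x=c(\theta)$, $B_q=O(L)$ and $W_{x,n}\ge1$. The result is
$$B_q(\theta,n)-R_\theta(n)\le C+C\log\sum_xW_{x,n}(\theta).$$
Together with (8), this proves (4).

By Fatou's lemma, for almost every $\theta\in U$ the average over $i$ of the integrands in (4) is bounded along a subsequence of $L$. Hence $B_q(\theta,n)-R_\theta(n)$ is bounded above along a subsequence of $n$. Countably many sets $U$ cover $\Theta$, which completes the proof. ∎

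## 5 CONCENTRATION

A general-purpose confidence ellipsoid pays for all $d$ directions, and so cannot produce the coefficient $\kappa$. We instead bound directly the probability that a suboptimal arm looks best while the play counts are close to optimal for the current estimate. Fix $q\ge0$. For $\vartheta\in\Theta$, an integer $\ell$ and $h\in[0,\ell]$, define
$$N(\vartheta,\ell,h)=(\ell-q\log\ell+h)\,\alpha(\vartheta)+\gamma(\vartheta)\log\ell.$$

**Theorem 6.** *Every point of $\Theta$ is the centre of a closed ball $Q\subset\Theta$ for which there is a constant $K\ge1$ with the following property. Let $a$ be the optimal arm on $Q$, and let $\ell\ge K$ and $h\in[0,\ell]$. Then $N(\cdot,\ell,h)\ge0$ on $Q$. Moreover, for every policy and every $\theta\in\mathbb R^d$ at which $a$ is suboptimal, the probability that some round $t$ satisfies*
$$\hat\theta_t\in Q,\quad T_a(t)=\ell^2,\quad T_y(t)\ge N_y(\hat\theta_t,\ell,h)\ \ \forall y\ne a,\quad \sum_{y\ne a}T_y(t)\le2\ell\|\alpha(\hat\theta_t)\|_1 \tag{9}$$
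*is at most $K\ell^q\exp(-\ell-h-\ell\Delta_a(\theta)/K)$.*

The proof is in Appendix A. It uses the method of mixtures (Robbins, 1970), with a mixing measure concentrated on those $\vartheta$ whose most confusing alternative is near $\theta$.

We also use a cruder bound. For every policy, every $\theta$ and $0\le z\le2\ell$,
$$\mathbb P_\theta\Big(\exists t\le k\ell^2:\ G_t\succeq I,\ \tfrac12\|\hat\theta_t-\theta\|^2_{G_t}\ge z\Big)\le C\ell^{2d}e^{-z}. \tag{10}$$
To see this, apply Theorem 1 of Abbasi-Yadkori et al. (2011) with regulariser $I/\ell$. It states that with probability at least $1-\delta$, for all $t$,
$$\tfrac12\|S_t\|^2_{(G_t+I/\ell)^{-1}}\le\log(1/\delta)+\tfrac12\log\det(I+\ell G_t).$$
On the event in (10), the left-hand side is at least $z/(1+1/\ell)\ge z-2$, and the determinant is at most $(1+k\ell^3)^d$.

## 6 OPTIMAL STRATEGY

The strategy works through levels $\ell$, where level $\ell$ gathers enough evidence to justify $e^\ell$ rounds of exploitation. Like the algorithm of Lattimore and Szepesvári (2017), it follows an estimated optimal allocation and falls back on UCB. Their warm-up phase already costs order $\log^{1/2}n$. We avoid this by forcing exploration only when the Gram matrix is too small, as in Jedra and Proutière (2020). Following Kirschner et al. (2021), estimates use the exploration rounds alone.

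Cover $\Theta$ by the interiors of balls $Q_1,Q_2,\dots$ from Theorem 6, with constants $K_1,K_2,\dots$. For $\vartheta\in\Theta$, let $h(\vartheta)=j+K_j$, where $j$ is the first index with $\vartheta\in Q_j$. This function is locally bounded on $\Theta$.

**Definition 7.** At level $\ell$, a parameter $\vartheta$ is *separated* if it has a unique optimal arm and $\Delta_{\min}(\vartheta)\ge4\ell^{-1/5}$. A separated parameter is *fine* if its distance to $\Theta^c$ exceeds $\ell^{-1/5}$ and $h(\vartheta)\le\ell$. Otherwise it is *coarse*. The *target* of its optimal arm is $\ell^2$. The targets of the other arms are
$$N^\ell(\vartheta)=\begin{cases}N(\vartheta,\ell,h(\vartheta))&\text{if $\vartheta$ is fine},\\ (1+\ell^{-1/10})\,\ell\,\alpha^\ell(\vartheta)&\text{if $\vartheta$ is coarse},\end{cases}$$
where $\alpha^\ell(\vartheta)$ minimises $\langle\alpha,\Delta(\vartheta)\rangle+\ell^{-1/10}|\alpha|_\vartheta$ over the allocations feasible at $\vartheta$.

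Targets are non-negative. By Lemma 1 in the fine case, and by $|\alpha|_\vartheta\le\langle\alpha,\Delta(\vartheta)\rangle$ in the coarse case,
$$\langle N^\ell(\vartheta),\Delta(\vartheta)\rangle\le(d+2)\,\ell\,c(\vartheta)\le\frac{C\ell}{\Delta_{\min}(\vartheta)},\qquad\text{and hence}\quad N_y^\ell(\vartheta)\le C\ell^{7/5}. \tag{11}$$

**Algorithm 1: Explore($\ell$).** Here $T$, $G$ and $\hat\theta$ are computed from all plays made by Explore so far, and $\hat a$ is the optimal arm at $\hat\theta$. The very first call begins by playing each arm once. Then repeatedly carry out the first line that applies.

1. If $G\not\succeq\sqrt\ell\,I$, play a least played arm.
2. If $\hat\theta$ is not separated, return without accepting an arm.
3. If some arm's count is below its target at $\hat\theta$, play the first such arm.
4. If $\hat\theta$ is fine and $\sum_{y\ne\hat a}T_y>2\ell\|\alpha(\hat\theta)\|_1$, return without accepting an arm.
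5. Accept $\hat a$ and return.

Because the arms span $\mathbb R^d$, line 1 only plays arms with count at most $C\sqrt\ell$. By this and (11), we can fix a starting level $\ell_0$, depending only on $\mathcal A$, such that no count exceeds $\ell^2$ during any call $\ell\ge\ell_0$. In particular, every call ends. The strategy has two versions, both of which stop when the rounds run out.

- **Anytime, with $q=p+1$.** For $\ell=\ell_0,\ell_0+1,\dots$, call Explore($\ell$) and then play the accepted arm for $\lceil e^\ell\rceil$ rounds. If no arm was accepted, give these rounds to a single copy of UCB, which resumes where it last stopped and sees only its own data.
- **Known horizon, with $q=p+2$.** Call Explore($\ell$) for $\ell=\ell_0,\dots,L$, where $L=\max\{\ell_0,\lceil\log n\rceil\}$. In the remaining rounds play the arm accepted by the last call, or run UCB if it accepted none.

**Theorem 8.** *For every $p\ge1$, both versions of the strategy are $p$-uniform and satisfy*
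$$\sup_{n\ge3}\big(R_\theta(n)-B_q(\theta,n)\big)<\infty\qquad\text{for every }\theta\in\Theta.$$
*They also satisfy $\limsup_{n\to\infty}R_\theta(n)/\log n\le c(\theta)$ for every $\theta\in\mathbb R^d$ with a unique optimal arm.*

## 7 PROOF OF THEOREM 8

Regret comes from exploration, from accepting a suboptimal arm, and from UCB. We may assume that these three kinds of round use independent noise sequences. The calls to Explore then define an infinite process that is independent of the other two sequences. In this section $t$ counts only the plays of that process.

Call $\ell$ ends at a stopping time $\sigma_\ell\le k\ell^2$, and we put $\sigma_{\ell_0-1}=0$. The cost of exploration up to level $\ell$ is
$$\mathcal E_\ell=\sum_y\Delta_y\,\mathbb E[T_y(\sigma_\ell)].$$

Level $\ell$ is *accurate* if $\|\hat\theta_t-\theta\|\le\ell^{-1/5}$ for all $t\le\sigma_\ell$ with $G_t\succeq\sqrt\ell I$. By (10), this fails with probability at most $C\ell^{2d}\exp(-\ell^{1/10}/2)$. Let $\tau_0$ be the last inaccurate level, or $\ell_0$ if there is none. Every moment of $\tau_0$ is bounded uniformly in $\theta$. Similarly, let $\tau_*$ be the last level at which no arm is accepted, or $\ell_0$ if there is none.

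**Lemma 9.** *For each $r\ge0$ there is a $C_r$ such that, for all $\theta$, all $\ell\ge\ell_0$ and every suboptimal arm $a$,*
$$\mathbb P_\theta(\text{call $\ell$ accepts }a)\le C_r\,e^{-\ell}\big(\ell^{q-r}\Delta_a^{-r}+\ell^{-2}\big).$$

*Proof.* Acceptance at a fine estimate implies (9) for some ball $Q_j$, with $h=j+K_j\le\ell$. By Theorem 6 and the inequality $e^{-s}\le C_rs^{-r}$, its probability is at most
$$\sum_jK_j\ell^qe^{-\ell-j-K_j-\ell\Delta_a/K_j}\le C_re^{-\ell}\ell^{q-r}\Delta_a^{-r}\sum_jK_j^{r+1}e^{-K_j-j}.$$
The last sum is finite.

Now suppose that $a$ is accepted at a coarse estimate $\hat\theta$. Let $u=\theta-\hat\theta$ and $N=N^\ell(\hat\theta)$. By (10) it is enough to show that
$$\tfrac12\|u\|_G^2\ge\ell+\tfrac12\ell^{9/10}$$
once $\ell$ exceeds a constant depending on $\mathcal A$. Smaller $\ell$ are covered by enlarging $C_r$.

We may assume that $\|u\|_G^2\le4\ell$. Since $T_a=\ell^2$, this gives $\|u-Pu\|\le C\ell^{-1/2}$, where $P$ projects onto $a^\perp$. Let $x$ be optimal at $\theta$. Then $\langle x-a,u\rangle\ge\Delta_x(\hat\theta)\ge4\ell^{-1/5}$, and so
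$$\langle x,Pu\rangle\ge(1-C\ell^{-3/10})\,\Delta_x(\hat\theta)>0.$$
Thus $x$ is a rival, and feasibility of $\alpha^\ell(\hat\theta)$ yields
$$\|Pu\|^2_{H(N)}\ge2\ell(1+\ell^{-1/10})(1-C\ell^{-3/10}).$$
By (11), $\|u-Pu\|_{H(N)}\le C\ell^{1/5}$. Since $G\succeq H(N)$, the triangle inequality gives $\frac12\|u\|_G^2\ge\ell(1+\ell^{-1/10})(1-C\ell^{-3/10})$, which is sufficient. ∎

The next lemma is the main step. Play counts can deviate from their ideal values by order $\sqrt\ell$. We show that the deviation is a martingale plus a term of bounded mean.

**Lemma 10.** *If $\theta\in\Theta$, then $\mathcal E_\ell\le c\ell+(\kappa-qc)\log\ell+O(1)$ and $\mathbb E[\tau_*]<\infty$.*

*Proof.* Constants may depend on $\theta$. Let $a,\alpha,\gamma,\Sigma$ be evaluated at $\theta$, and put
$$\xi_t=\hat\theta_t-\theta,\qquad g_y=\nabla\alpha_y(\theta),\qquad \bar N(\ell)=N(\theta,\ell,0),\qquad \mathcal T_\ell=\{\sigma_{\ell-1},\dots,\sigma_\ell\}.$$
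Call a sequence of non-negative random variables *tame* if it is bounded in $L^r$ for every $r<\infty$. Sums and products of tame sequences are tame. We write $Z_\ell$ for a tame sequence that may change between occurrences.

We use the Burkholder–Davis–Gundy inequality in the following form, obtained by viewing the $\eta_s$ as Brownian increments. For predictable vectors $u_s$, a bounded stopping time $\sigma$ and $r\ge2$,
$$\Big\|\max_{t\le\sigma}\big\|\textstyle\sum_{s\le t}u_s\eta_s\big\|\Big\|_{L^r}\le C_r\Big\|\big(\textstyle\sum_{s\le\sigma}\|u_s\|^2\big)^{1/2}\Big\|_{L^r}. \tag{12}$$

**Step 1: forced exploration stops.** Take a large constant $\ell_1$. For $\ell\ge\ell_1$ and $\|\xi\|\le\ell^{-1/5}$, the parameter $\theta+\xi$ is fine and has optimal arm $a$. Taylor's theorem and the local boundedness of $h$ give
$$\big|N_y^\ell(\theta+\xi)-\bar N_y(\ell)-\ell\langle g_y,\xi\rangle\big|\le C(1+\ell\|\xi\|^2). \tag{13}$$
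If $\alpha_y=0$, then $\alpha_y(\cdot)$ vanishes near $\theta$, and the left-hand side is at most $C$.

Let $\tau=\max\{\tau_0,\ell_1\}+1$. Every call $\ell\ge\tau$ ends with all targets met. For large enough $\ell_1$, this implies
$$G_{\sigma_\ell}\succeq\tfrac\ell2H(\alpha)+\ell^2aa^\top\succeq D_{\ell+1}/C\succeq\sqrt{\ell+1}\,I.$$
So line 1 is never used at a level $\ell>\tau$. At such a level, $G_t\succeq D_\ell/C$ and $\|\xi_t\|\le\ell^{-1/5}$ for all $t\in\mathcal T_\ell$.

Counts are at most $\tau^2$ up to level $\tau$, and afterwards an arm is played only when it is below its target. By (13), for all $\ell$ and $y\ne a$,
$$T_y(\sigma_\ell)\le\tau^2+\ell\alpha_y+C\ell^{4/5}. \tag{14}$$
Hence line 4 does not apply once $\ell\ge C\tau^2$, and $\mathbb E[\tau_*]<\infty$.

**Step 2: deviations have order $\sqrt\ell$.** Let $X_\ell=\max_{t\le\sigma_\ell}\|S_t\|_{D_\ell^{-1}}$. We have $\|a\|^2_{D_\ell^{-1}}\le\ell^{-2}$, and $\|y\|^2_{D_\ell^{-1}}\le\ell^{-1}$ for every arm. So (14) gives $\sum_{t\le\sigma_\ell}\|A_t\|^2_{D_\ell^{-1}}\le C\tau^2$, and $X_\ell$ is tame by (12).

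If $j\le j'\le2j$, then $X_j\le2X_{j'}$. Therefore
$$\max_{j\le\ell}\sqrt j\,X_j\le2\sum_{i:\ \ell_0\le2^i<2\ell}2^{i/2}X_{2^i}\le\sqrt\ell\,Z_\ell.$$

Let $\ell>\tau$ and $t\in\mathcal T_\ell$. From $G_t\succeq D_\ell/C$ we get $\|\xi_t\|_{D_\ell}\le CX_\ell$, and thus
$$\|\xi_t\|\le CX_\ell/\sqrt\ell,\qquad\|\xi_t-P\xi_t\|\le CX_\ell/\ell. \tag{15}$$
So every target of $y\ne a$ computed at a level $j>\tau$ is at most $j\alpha_y+C\sqrt j(1+X_j)$. The target that was met at time $\sigma_{\ell-1}$ is at least $\ell\alpha_y-C\sqrt\ell(1+X_\ell)$. It follows that
$$|T_y(t)-\ell\alpha_y|\le\sqrt\ell\,Z_\ell\qquad(y\ne a,\ \ell>\tau,\ t\in\mathcal T_\ell). \tag{16}$$

**Step 3: linearisation.** Let $M_t=\Sigma S_t$. Since $\Sigma a=0$, this martingale moves only when a suboptimal arm is played. Writing $T(t)$ for the counts of the suboptimal arms,
$$M_t=\Sigma G_t\xi_t=\ell\,\Sigma H(\alpha)\xi_t+\Sigma H\big(T(t)-\ell\alpha\big)\xi_t.$$
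Now $\Sigma H(\alpha)P=P$. So (15) and (16) give $\|M_t-\ell\xi_t\|\le Z_\ell$ for $\ell>\tau$ and $t\in\mathcal T_\ell$. Substituting in (13), we obtain for every $y\ne a$
$$T_y(t+1)\le\bar N_y(\ell)+\langle g_y,M_t\rangle+Z_\ell\quad\text{if call $\ell$ plays $y$ at step }t+1, \tag{17}$$
$$T_y(\sigma_\ell)\ge\bar N_y(\ell)+\langle g_y,M_{\sigma_\ell}\rangle-Z_\ell. \tag{18}$$
When $\ell\le\tau$, every term other than $Z_\ell$ in these inequalities is at most $C\tau^2(1+X_\ell)$ in absolute value. After enlarging $Z_\ell$, both therefore hold at all levels.

**Step 4: each call makes few suboptimal plays.** Let $m_\ell$ be the number of suboptimal plays in call $\ell$. For $\ell>\ell_0$, apply (17) to the last play of each suboptimal arm in that call, and subtract (18) at level $\ell-1$. This gives
$$m_\ell\le Z_\ell+C\max_{t\in\mathcal T_\ell}\|M_t-M_{\sigma_{\ell-1}}\|.$$
By (12), $\|m_\ell\|_{L^r}\le C_r+C_r\|m_\ell\|_{L^r}^{1/2}$. These norms are finite because $m_\ell\le k\ell^2$, so $m_\ell$ is tame.

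For $j\le\ell$, let $V_{j,\ell}=\max_{t\in\mathcal T_j}\|M_{\sigma_\ell}-M_t\|$. Applying (12) to the increments after $\sigma_{j-1}$ gives
$$\|V_{j,\ell}\|_{L^6}\le C\|m_j+\dots+m_\ell\|_{L^3}^{1/2}\le C\sqrt{\ell-j+1}.$$

**Step 5: expectations.** Suppose that $\alpha_y>0$. Then $\bar N_y(\ell)-\bar N_y(j)\ge\alpha_y(\ell-j+1)/2-C$ for $j\le\ell$. Apply (17) to the last play of $y$ up to time $\sigma_\ell$. Whichever call made that play,
$$T_y(\sigma_\ell)\le\bar N_y(\ell)+\langle g_y,M_{\sigma_\ell}\rangle+\sum_{j=\ell_0}^\ell\Big(Z_j+CV_{j,\ell}-\frac{\alpha_y}2(\ell-j+1)\Big)^+.$$
The martingale term has mean zero because $\sigma_\ell$ is a bounded stopping time. Since $(s-b)^+\le s^6/b^5$ for $s\ge0$ and $b>0$, the $j$th summand has mean at most $C(\ell-j+1)^{-2}$. Hence
$$\mathbb E[T_y(\sigma_\ell)]\le\bar N_y(\ell)+C.$$
If $\alpha_y=0$, then $\bar N_y(\ell)=\gamma_y\log\ell$ is non-decreasing. Step 1 gives $T_y(\sigma_\ell)\le\tau^2+\bar N_y(\ell)+C$, and the same bound follows. Finally, $\langle\bar N(\ell),\Delta\rangle=c\ell+(\kappa-qc)\log\ell$ by Lemma 1(c). ∎

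The last lemma, proved in Appendix C, covers the remaining parameters.

**Lemma 11.** *Uniformly on bounded sets of parameters, $\mathcal E_\ell\le C\ell/\Delta_{\min}$. If $\theta\notin\Theta$ has a unique optimal arm, then $\mathcal E_\ell\le(c(\theta)+o(1))\ell$ and $\mathbb E[\tau_*]<\infty$.*

*Proof of Theorem 8.* In both versions, no level above $L=\max\{\ell_0,\lceil\log n\rceil\}$ makes a play in the first $n$ rounds. So exploration costs at most $\mathcal E_L$, which satisfies all three claimed bounds by Lemmas 10 and 11. It remains to prove two bounds for each of the other sources of regret. They must be $O(L^p/\Delta_{\min})$ uniformly on bounded sets, and $O(1)$ at each fixed $\theta$ with a unique optimal arm.

By Lemma 9, exploiting a suboptimal arm $a$ after level $\ell$ costs at most
$$C_r\big(\ell^{q-r}\Delta_a^{1-r}+\ell^{-2}\Delta_a\big)$$
in expectation. Take $r=2$. With a known horizon only $\ell=L$ contributes, and $L^{q-2}=L^p$. In the anytime version, $\sum_{\ell\le L}\ell^{q-2}\le L^p$. This gives the uniform bound. Taking $r=q+2$ makes the cost summable over $\ell$, so it is $O(1)$ at every fixed $\theta$.

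Anytime UCB has regret at most $C\sum_{x:\Delta_x>0}(\Delta_x+\log(m+1)/\Delta_x)$ after $m$ rounds (Lattimore and Szepesvári, 2020, Theorem 8.1). The number of rounds it receives is determined by the exploration process, and so is independent of its rewards. This number is at most $\min\{n,Ce^{\tau_*}\}$. The first bound gives uniformity. The second gives a cost of $O(1)$, because $\mathbb E[\tau_*]<\infty$. ∎

## 8 THE PRICE OF DIMENSION

Adaptive designs can force confidence intervals to widen with the dimension (Lattimore, 2023). A bandit algorithm chooses its own design, so one might hope that the regret escapes this effect. The next example shows that it does not.

Let $\mathcal W\subset\mathbb R^{d-1}$ consist of the unit vectors $\pm e_i$ and $(\pm e_i\pm e_j)/\sqrt2$ for $i<j$. Let
$$\mathcal A=\{0\}\cup\{-(1,w):w\in\mathcal W\}.$$
Dividing the arms by $\sqrt2$ puts them in the unit ball. This amounts to rescaling $\theta$, so we omit it. Write $J=\operatorname{diag}(1,-1,\dots,-1)$ and $\theta^\circ=(1,0,\dots,0)$.

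**Proposition 12.** *For all $\theta$ near $\theta^\circ$,*
$$c(\theta)=\frac{2d\,\theta_1}{\theta^\top J\theta},\qquad\kappa(\theta)=\frac{d-1}2\,c(\theta).$$

*Proof.* The optimal arm is $0$, and every arm satisfies $y^\top Jy=0$. Evaluating a quadratic form at the arms with $w=\pm e_i$, and then at those with $w=(e_i+e_j)/\sqrt2$, shows that only multiples of $J$ vanish on all arms. So the linear map $H(\cdot)$ is onto the space $\mathcal L$ of symmetric matrices $X$ with $\operatorname{tr}(XJ)=0$. The images of the strictly positive allocations therefore form an open subset $\mathcal L_+$ of $\mathcal L$.

Put $s=\theta^\top J\theta$ and $b=s(d-1)/d$. Multiplication shows that the following matrices are inverse to each other:
$$\Sigma=\tfrac12(\theta\theta^\top-bJ),\qquad F=\frac2b\Big(\frac dsJ\theta\theta^\top J-J\Big).$$
Also $\operatorname{tr}(FJ)=0$. At $\theta^\circ$, the matrix $F$ is the image of the uniform allocation of total mass $2d$. So near $\theta^\circ$ we have $F=H(\alpha)$ for some $\alpha>0$. Since $\|x\|^2_\Sigma=\Delta_x^2/2$, formula (2) gives, for every rival,
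$$I_x(\alpha)=1,\qquad v_x=\frac{2\Sigma x}{\Delta_x},\qquad\theta+v_x=-\frac b{\Delta_x}Jx. \tag{19}$$

To construct multipliers, let $\Gamma=\frac12(\theta^\circ\theta^\top+\theta\,\theta^{\circ\top})$, so that $y^\top\Gamma y=\Delta_y$. Near $\theta^\circ$ we have $\operatorname{tr}(FJFJ)>0$. So there is a unique $r$, continuous in $\theta$, with $F(\Gamma+rJ)F\in\mathcal L$. At $\theta^\circ$ it is $r=-b$, and the matrix equals $2F\in\mathcal L_+$. Near $\theta^\circ$ we may therefore write $F(\Gamma+rJ)F=H(\beta)$ with $\beta>0$. Setting $\lambda_x=\beta_x\Delta_x^2/2$ gives
$$\frac12\sum_x\lambda_x\langle y,v_x\rangle^2=y^\top\Sigma H(\beta)\Sigma y=y^\top(\Gamma+rJ)y=\Delta_y.$$
Every feasible $\alpha'$ thus satisfies
$$\langle\alpha',\Delta\rangle=\sum_x\frac{\lambda_x}2\|v_x\|^2_{H(\alpha')}\ge\sum_x\lambda_xI_x(\alpha')\ge\sum_x\lambda_x,$$
with equality for $\alpha'=\alpha$. So $\alpha$ is optimal, and $c(\theta)=\operatorname{tr}(F\Gamma)=2d\theta_1/s$.

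All $\lambda_x$ are positive, so equality forces every optimal allocation to have the same minimisers $v_x$. By (19), $\phi_x$ takes its values on a fixed line. It is non-zero and homogeneous of degree one, so its rank is one. Hence $\nu_x=d-1$ for every rival. ∎

On this open set, every $1$-uniform policy has, for almost every $\theta$ and infinitely many $n$,
$$R_\theta(n)\ge c(\theta)\Big(\log n+\frac{d-7}2\log\log n\Big)-O(1),$$
even if it knows the horizon. Theorem 8 attains this bound. For $d\ge8$, the negative second-order term known from unstructured bandits is therefore impossible.

## 9 SUMMARY

We have determined the optimal regret of finite-armed Gaussian linear bandits up to a bounded term, for every action set and almost every parameter. Learning the allocation costs only a constant. The $\log\log n$ term is set by the strength of the uniform guarantee and by the fibres of the map from a parameter to its most confusing alternatives.

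Several questions remain. The additive constants are not explicit and may blow up near the complement of $\Theta$, where we prove only first-order optimality. The strategy depends on the constants $K_j$ and is not intended for practical use. We also do not know whether $\kappa>c/2$ requires an algebraic relation between the arms, as in Section 8, or can persist under arbitrary small perturbations of the action set.

## A PROOF OF THEOREM 6

Choose $Q$ so small that the concentric closed ball $Q^+$ of twice the radius lies in $\Theta$ and in the domains of the finitely many charts used below. Constants may depend on $Q$, but not on $\theta$, $h$, $\ell$ or the policy. We take $\ell$ larger than such a constant, and abbreviate
$$D=D_\ell,\qquad\ell'=\ell-q\log\ell+h\in[\ell/2,2\ell].$$
On $Q$, each $\alpha_y$ is either bounded away from zero, or identically zero with $\gamma_y\ge0$. So $N(\vartheta,\ell,h)\ge\ell\alpha(\vartheta)/4\ge0$ for large $\ell$.

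Let $x$ be optimal at $\theta$, and put $\varepsilon=\langle x-a,\theta\rangle=\Delta_a(\theta)$.

**The mixture.** For an integrable $\rho\ge0$, define the non-negative martingale
$$\mathcal M_t=\int\exp\Big(\langle\vartheta-\theta,S_t\rangle-\tfrac12\|\vartheta-\theta\|^2_{G_t}\Big)\rho(\vartheta)\,d\vartheta.$$
By Ville's inequality, it reaches a level $b>0$ with probability at most $b^{-1}\int\rho$.

Consider a round satisfying (9), and drop the index $t$. The exponent in the integral equals $\frac12\|\hat\theta-\theta\|_G^2-\frac12\|\hat\theta-\vartheta\|_G^2$, and (9) gives $G\preceq CD$. The ellipsoid $\{\vartheta:\|\vartheta-\hat\theta\|_D\le1\}$ lies in $Q^+$ and has volume proportional to $(\det D)^{-1/2}$. Integrating over it gives
$$\mathcal M\ge\frac1C\exp\Big(\tfrac12\|\hat\theta-\theta\|_G^2\Big)\inf_{\|\vartheta-\hat\theta\|_D\le1}\frac{\rho(\vartheta)}{\sqrt{\det D}}. \tag{20}$$

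**Case 1: $x$ is not a rival.** Then $x-a$ is a non-zero multiple of $a$, and $\langle x-a,\theta-\hat\theta\rangle=\varepsilon+\Delta_x(\hat\theta)$. Since $T_a=\ell^2$,
$$\tfrac12\|\hat\theta-\theta\|_G^2\ge\ell^2(1+\varepsilon)/C\ge3\ell+\ell\varepsilon.$$
Take $\rho=\sqrt{\det D}\,\mathbf 1_{Q^+}$. The probability of (9) is then at most $C\ell^de^{-3\ell-\ell\varepsilon}$, which suffices because $h\le\ell$.

**Case 2: $x$ is a rival.** Evaluate $\alpha,\gamma,v_x,N$ at $\hat\theta$, and set $w=\theta-\phi_x(\hat\theta)$. Then $\theta-\hat\theta=v_x+w$ and $\langle x-a,w\rangle=\varepsilon$. We have
$$G\succeq H(N)+\ell^2aa^\top\succeq D/C.$$
Since $v_x\perp a$, it follows that
$$\tfrac12\|\hat\theta-\theta\|_G^2\ge\tfrac12v_x^\top H(N)v_x+v_x^\top H(N)w+\|w\|_D^2/C.$$

The first term on the right satisfies
$$\tfrac12v_x^\top H(N)v_x=\ell'I_x(\alpha)+\tfrac12v_x^\top H(\gamma)v_x\log\ell\ge\ell'+\tfrac{\nu_x}2\log\ell.$$
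For tight $x$ this is Lemma 1(c). For other $x$ it holds for large $\ell$, because $I_x\ge1+1/C$ on $Q$.

For the second term, (2) gives $H(\alpha)v_x=s_1(x-a)+s_2a$, where $s_1=\Delta_x(\hat\theta)/\|x\|_\Sigma^2\ge1/C$ and $|s_2|\le C$. Hence
$$v_x^\top H(N)w\ge\ell\varepsilon/C-C\ell|\langle a,w\rangle|-C\|w\|\log\ell\ge\ell\varepsilon/C-C\|w\|_D.$$
So there is a constant $\delta>0$ such that
$$\tfrac12\|\hat\theta-\theta\|_G^2\ge\ell'+\tfrac{\nu_x}2\log\ell+\delta\ell\varepsilon+2\delta\|w\|_D^2-C. \tag{21}$$

Now choose
$$\rho(\vartheta)=\sqrt{\det D}\,\exp\big(-\delta\|\phi_x(\vartheta)-\theta\|_D^2\big)\,\mathbf 1_{Q^+}(\vartheta).$$
The map $\phi_x$ is Lipschitz on $Q^+$ and satisfies $\langle a,\phi_x(\vartheta)\rangle=\langle a,\vartheta\rangle$. It is therefore Lipschitz for $\|\cdot\|_D$, with a constant independent of $\ell$. On the ellipsoid in (20), this gives $\|\phi_x(\vartheta)-\theta\|_D^2\le2\|w\|_D^2+C$. By (20) and (21),
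$$\mathcal M\ge C^{-1}\ell^{\nu_x/2}e^{\ell'+\delta\ell\varepsilon}.$$
The theorem follows from Ville's inequality once we show that $\int\rho\le C\ell^{\nu_x/2}$.

Let $r=d-\nu_x$. Choose vectors $b_1,\dots,b_r$ such that the functions $z_i=\langle b_i,\phi_x(\vartheta)\rangle$ have independent gradients at the centre of $Q$. If $a\ne0$ we take $b_1=a$, which is possible because the gradient of $z_1$ is then $a$. Adding $\nu_x$ linear coordinates gives a chart on $Q^+$ with bounded range and Jacobian determinant bounded away from zero.

If $a\ne0$, then
$$C\|\phi_x(\vartheta)-\theta\|_D^2\ge\ell^2(z_1-\langle b_1,\theta\rangle)^2+\ell\sum_{i=2}^r(z_i-\langle b_i,\theta\rangle)^2.$$
Gaussian integration and $\det D\le2\ell^{d+1}$ give
$$\int\rho\le C\ell^{(d+1)/2}\ell^{-(r+1)/2}=C\ell^{\nu_x/2}.$$
If $a=0$, then $D=\ell I$, and the same calculation gives $C\ell^{d/2}\ell^{-r/2}=C\ell^{\nu_x/2}$. ∎

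## B PROOF OF LEMMA 1

We use three standard facts (van den Dries, 1998).

1. Sets and maps defined by first-order formulas over the ordered field of reals are semialgebraic.
2. A semialgebraic family of non-empty sets has a semialgebraic selection.
3. A semialgebraic map on an open subset of $\mathbb R^d$ is twice continuously differentiable outside a closed semialgebraic set of dimension less than $d$. In particular, a map with finitely many values is locally constant outside such a set.

Remove the hyperplanes on which two arms have the same mean. On what remains, $\alpha$ and the $\phi_x$ are semialgebraic. Apply the third fact to them, and then to the discrete quantities listed in (a). This proves (a).

By (2), each concave function $I_x$ is differentiable at $\alpha(\theta)$, with $\partial I_x/\partial\alpha_y=\frac12\langle y,v_x\rangle^2$. The allocation $2\alpha(\theta)$ is strictly feasible. So Karush–Kuhn–Tucker multipliers exist, and they are exactly the elements of $\Lambda(\theta)$. Multiplying (3) by $\alpha_y$ and summing over $y$ gives $\sum_x\lambda_x=c$.

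To finish (b), we show that $1\le\nu_x\le d-1$ for tight $x$. The lower bound holds because $\phi_x$ maps into $(x-a)^\perp$. Suppose that $\nu_x=d$, so that $\phi_x$ is locally constant. For $t>0$ we have $\alpha(t\theta)=t^{-2}\alpha(\theta)$, and hence $\phi_x(t\theta)=t\phi_x(\theta)$. The constant must therefore be zero.

Thus $v_x=-\theta$ on an open set, which forces $a=0$. For any rival $y$, the vector $-\theta$ is admissible in the definition of $I_y$, and its value there is $I_x=1\le I_y$. So $v_y=-\theta$ for all rivals. By (2), the invertible matrix $\Sigma$ then maps all arms into one line, which contradicts $d\ge2$.

For (c), note that $\kappa$ is the value of a feasible and bounded linear program in $\lambda$. Its dual is to minimise $\langle\gamma,\Delta\rangle$ subject to the two families of inequalities in (c). By strong duality, the minimum is attained and equals $\kappa$. Take a semialgebraic selection of minimisers and apply the third fact once more. ∎

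## C PROOF OF LEMMA 11

Suppose that line 3 plays a suboptimal arm $y$ at an accurate level $j\le\ell$. The estimate is separated and within $j^{-1/5}$ of $\theta$. So $\hat a$ is the unique optimal arm at $\theta$, and $\Delta_z/\Delta_z(\hat\theta)\in[1/2,3/2]$ for all $z\ne\hat a$. By (11), the count after this play satisfies $\Delta_yT_y\le\Delta_y+C\ell/\Delta_{\min}$. Every other play of $y$ leaves its count at most $\tau_0^2+C\sqrt\ell$. Therefore
$$\mathcal E_\ell\le\frac{C\ell}{\Delta_{\min}}+C\big(\sqrt\ell+\mathbb E[\tau_0^2]\big)\max_y\Delta_y.$$
On a bounded set of parameters, $\max_y\Delta_y\le C/\Delta_{\min}$. This proves the first claim.

Now let $\theta\notin\Theta$ have a unique optimal arm. For large $\ell$, every $\vartheta$ within $\ell^{-1/5}$ of $\theta$ is coarse and has the same optimal arm. All sufficiently large accurate levels therefore accept an arm, and $\mathbb E[\tau_*]<\infty$.

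We claim that $\alpha^\ell(\vartheta_\ell)\to\alpha(\theta)$ for every sequence with $\|\vartheta_\ell-\theta\|\le\ell^{-1/5}$. Let $\delta=C\ell^{-1/5}$, with $C$ large and depending on $\theta$. The gaps at $\theta$ and $\vartheta_\ell$ agree up to a factor $1+\delta$. By (2), an allocation that is feasible at one of them becomes feasible at the other when multiplied by $1+\delta$.

In particular, $\beta=(1+\delta)\alpha^\ell(\vartheta_\ell)$ is feasible at $\theta$, so $\langle\beta,\Delta\rangle\ge c(\theta)$. Comparing $\alpha^\ell(\vartheta_\ell)$ with the competitor $(1+\delta)\alpha(\theta)$ gives
$$\langle\beta,\Delta\rangle+\ell^{-1/10}|\beta|_\theta\le c(\theta)+\ell^{-1/10}|\alpha(\theta)|_\theta+C\ell^{-1/5}.$$
It follows that $\langle\beta,\Delta\rangle\to c(\theta)$ and $|\beta|_\theta\le|\alpha(\theta)|_\theta+C\ell^{-1/10}$. The sequence is therefore bounded, and each of its cluster points is an optimal allocation of minimal norm. That allocation is unique, which proves the claim.

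At accurate levels $j$, the target of a suboptimal arm $y$ is thus at most $j(\alpha_y(\theta)+o(1))$, with a deterministic error term. Consequently
$$T_y(\sigma_\ell)\le\tau_0^2+C\sqrt\ell+\ell\big(\alpha_y(\theta)+o(1)\big).$$
Multiplying by $\Delta_y$, summing over $y$ and taking expectations completes the proof. ∎
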